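\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}

\newcommand{\NP}{\ensuremath{{\rm NP}}}
\newcommand{\BF}{{\rm BF}}
\newcommand{\BFD}{{\rm D}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\XG}{{\mathcal G}}
\newcommand{\XB}{{\mathcal B}}
\newcommand{\XT}{{\mathcal T}}
\newcommand{\tw}{{\rm tw}}
\newcommand{\rk}{{\rm rk}}
\newcommand{\FPT}{\textsc{FixedPoints}_{\rm T}}
\newcommand{\FPF}{\textsc{FixedPoints}_{\rm F}}
\newcommand{\FPC}{\textsc{FixedPoints}_{\rm C}}
\newcommand{\df}{=_{\rm def}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{A Trichotomy under ETH for Fixed-Point Existence\\
in Boolean Dynamical Systems with Lookup Tables\\
on Induced-Minor-Closed Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
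\maketitle

\begin{abstract}
Kosub proved that fixed-point existence for boolean dynamical systems is
either $\NP$-complete or decidable in polynomial time when the local
transition functions range over a Post class $\F$ and the networks range over
a minor-closed class $\XG$. We classify the problem for all classes $\XG$
closed under \emph{induced} minors, so that closure under edge deletion is no
longer required. An eared clique is a complete graph in which each edge of a
perfect matching has been extended to a triangle by a new vertex. For systems
$S$ given by lookup tables, Kosub's $\NP$-complete case is that $\F$ contains
the self-dual functions and $\XG$ contains the planar graphs. Outside this
case we show the following.
(1) If $\F$ contains the self-dual functions and $\XG$ contains all eared
cliques, then the problem is solvable in time $2^{|S|^{o(1)}}$. Assuming the
Exponential Time Hypothesis (ETH), it is not solvable in time
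$|S|^{o(\log|S|)}$, and it is therefore neither polynomial nor $\NP$-hard. The
lower bound is tight for chordal networks.
(2) In all remaining cases the problem is solvable in polynomial time.
The main step is a structure theorem: if a graph excludes a fixed planar graph
and a fixed eared clique as induced minors, then the treewidth of its square is
at most linear in its maximum degree.
\end{abstract}

\section{Introduction}

{\em Background on fixed-point dichotomies.}
A boolean dynamical system places one bit at each vertex of a network. Each
vertex updates its bit by a function of the bits in its closed neighborhood.
Deciding whether some configuration is stable under all updates is
$\NP$-complete in general \cite{barrett}. Kosub \cite{kosub} found the boundary
of tractability for all Post classes $\F$ of functions and all minor-closed
classes $\XG$ of networks. With lookup tables, hardness occurs when $\F$
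includes every self-dual function and $\XG$ includes every planar graph. Every
other pair admits a polynomial-time algorithm.

Closure under minors is a strong demand. If a minor-closed class contains
arbitrarily large cliques, then deleting edges puts all graphs into it. So the
framework cannot distinguish between interval graphs, cographs, chordal graphs,
and arbitrary graphs. The natural remedy is to keep vertex deletion and edge
contraction and to give up edge deletion. This leads to the classes closed
under \emph{induced minors}. We ask how much of the dichotomy survives.

Lookup tables make this question delicate. A vertex of degree $\Delta$ comes
with a table of $2^{\Delta+1}$ entries, so an algorithm may spend time
$2^{O(\Delta)}$ and still be polynomial. Complete networks, for instance, are
easy. Bounded treewidth is thus no longer the right criterion: width has to be
measured against degree.

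\medskip
\noindent
{\em Contributions of the paper.}
The \emph{eared clique} $M_m$ consists of a clique
$\{a_1,b_1,\dots,a_m,b_m\}$ and $m$ further vertices $v_1,\dots,v_m$, the
\emph{ears}, where $v_i$ is adjacent to $a_i$ and $b_i$ only. Let $\F$ be a
Post class containing the self-dual functions (the other Post classes are
tractable on all networks \cite{kosub}), and let $\XG$ be closed under induced
minors. For systems $S$ given by lookup tables,
Theorem~\ref{thm:trichotomy} distinguishes three cases.
\begin{itemize}
\item {\em $\XG$ contains all planar graphs.} The problem is $\NP$-complete.
  This case is due to Kosub.
\item {\em $\XG$ omits a planar graph but contains all eared cliques.} The
  problem is solvable in time $2^{|S|^{o(1)}}$. Under ETH it is not solvable in
  time $|S|^{o(\log|S|)}$, and it is neither polynomial nor $\NP$-hard.
\item {\em $\XG$ omits a planar graph and an eared clique.} The problem is
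  solvable in polynomial time.
\end{itemize}
Under ETH, then, the dichotomy does not extend to induced minors, and the eared
cliques mark exactly how far its tractable side extends. Familiar classes lie
in the middle. On chordal networks the best possible running time under ETH is
$|S|^{\Theta(\log|S|)}$ (Corollary~\ref{cor:chordal}). For formulas and
circuits, in contrast, a dichotomy persists (Theorem~\ref{thm:succinct}).

Most of the work goes into the third case. We prove unconditionally that graphs
$G$ excluding a fixed planar graph and a fixed eared clique as induced minors
satisfy $\tw(G^2)=O(\Delta(G))$ (Theorem~\ref{thm:linear}). No other
induced-minor-closed class satisfies such a bound (Corollary~\ref{cor:char}).
Linearity is essential, since even $O(\Delta\log\Delta)$ would not give a
polynomial running time.

\medskip
\noindent
{\em Related work.}
The closest results are Kosub's dichotomies \cite{kosub} and their counting
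versions by Homan and Kosub \cite{homan}, both for minor-closed classes.
Structural classifications for more general classes are known for constraint
satisfaction of bounded arity \cite{grohe} and have been studied for graphical
games of bounded in-degree \cite{jiang}. Marx \cite{marx} considers truth
tables of unbounded arity, with unbounded domains and with fixed-parameter
tractability as the goal. Here the domain is $\{0,1\}$, the degree is
unbounded, and the goal is polynomial time. Dynamic programming on the square
of the network is a known method \cite{daskalakis}. See
\cite{lampis,shahverdikondori} for recent results on it and for bounds on
$\tw(G^2)$ in terms of $\tw(G)$ and $\Delta(G)$.

For graphs excluding a planar induced minor, Korhonen \cite{korhonen} bounded
$\tw(G)$ by an exponential function of $\Delta(G)$. Bonnet, Hodor, Korhonen,
and Masa\v{r}\'{\i}k \cite{bhkm} obtained a polynomial bound when a biclique is
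also excluded as a subgraph. A conjecture of Gartland and Lokshtanov (see
\cite{bhkm,czyzewska}) would give a linear bound. Even that would only yield
$\tw(G^2)=O(\Delta(G)^2)$, so it would not settle our third case. Chudnovsky,
Codsi, E~S, and Lokshtanov \cite{ccel} prove a trichotomy for a different
parameter, the tree-independence number, on induced-minor-closed classes.
Bonnet and Chang \cite{bonnet-chang} show that Maximum Independent Set remains
$\NP$-hard on a class excluding a planar induced minor. Under ETH, our theorem
rules this out for fixed points of systems given by tables.

Several techniques below are borrowed. Cutting a path once it dominates enough
vertices is the path argument of Gy\'arf\'as \cite{gyarfas}. Our rank function
is a version of the tangle matroid of Robertson and Seymour \cite{gm10}.
Embedding a pattern at random along paths of low congestion is used for induced
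minors by Korhonen and Lokshtanov \cite{kl}. Splitting a formula into blocks of
square-root size is a standard source of quasi-polynomial lower bounds
(cf.~\cite{megiddo}).

\section{Systems and Their Fixed Points}

{\em Graphs.}
All graphs are finite, simple, and undirected. For a vertex set $X$ of
$G=(V,E)$, let $N(X)$ be the set of vertices outside $X$ with a neighbor in
$X$, and let $N[X]\df X\cup N(X)$. We write $X+v$ for $X\cup\{v\}$ and $X-v$ for
$X\setminus\{v\}$. The maximum degree is $\Delta(G)$ and the treewidth is
$\tw(G)$. In the \emph{square} $G^2$, two distinct vertices are adjacent if
their distance in $G$ is at most two. Note that an edge of $G^2[X]$ may be due
to a common neighbor outside $X$. Disjoint paths are vertex-disjoint, and a
path may consist of a single vertex. We often identify paths and components
with their vertex sets.

\medskip
\noindent
{\em Dynamical systems.}
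A \emph{boolean dynamical system} $S$ consists of a network $G=(V,E)$ and a
local transition function $f_v:\{0,1\}^{N[v]}\to\{0,1\}$ for each $v\in V$. A
configuration $x\in\{0,1\}^V$ is a \emph{fixed point} if
$f_v(x|_{N[v]})=x_v$ for all $v$. Update schedules do not affect this notion,
so we omit them. If the functions are given by lookup tables, then the size of
$S$ satisfies
\begin{equation}\label{eq:size}
|S|\ge |V|\qquad\text{and}\qquad |S|\ge 2^{\Delta(G)+1}.
\end{equation}
The following facts are standard.

\begin{proposition}\label{prop:dp}
For a system $S$ given by lookup tables on a network $G$, fixed-point existence
can be decided in time $2^{O(\tw(G^2))}\cdot|S|^{O(1)}$. Moreover,
$\tw(G^2)+1\le(\tw(G)+1)(\Delta(G)+1)$.
\end{proposition}

\begin{proof}
A tree decomposition of $G^2$ of width $O(\tw(G^2))$ can be computed within the
stated time \cite{gm13}. Each set $N[v]$ is a clique of $G^2$, so it lies in a
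bag, where the equation for $v$ can be checked. Dynamic programming over the
assignments to the bags decides the problem. For the inequality, replace each
bag $X$ of a tree decomposition of $G$ by $N[X]$.
\end{proof}

\section{The Extended Analysis Framework}

{\em Post classes.}
A \emph{Post class} is a class of boolean functions that contains the
projections and is closed under composition. We write $\BF$ for the class of
all boolean functions. The class $\BFD$ consists of the \emph{self-dual}
functions, whose value is complemented whenever all arguments are complemented.

\medskip
\noindent
{\em Induced-minor classes.}
A graph is an \emph{induced minor} of $G$ if it arises from $G$, up to
isomorphism, by vertex deletions and edge contractions. Every minor-closed
class is closed under induced minors, and so are the chordal graphs and the
split graphs. The last two classes contain all eared cliques.

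\begin{proposition}\label{prop:eared}
A graph is an induced minor of some eared clique if and only if its vertices
can be partitioned into a clique and an independent set whose members have
degree at most two.
\end{proposition}

\begin{proof}
Eared cliques have such a partition, and deletions and contractions preserve
its existence. Conversely, let $Q$ be the clique and let $u_1,\dots,u_p$ be the
other vertices. Start from $M_{p+|Q|}$. For $i\le p$, use each neighbor of
$u_i$ as the label of one of $a_i,b_i$. Label $a_{p+1},\dots,a_{p+|Q|}$ by the
elements of $Q$. Delete all unlabeled vertices except $v_1,\dots,v_p$, and
contract each set of equally labeled vertices.
\end{proof}

\noindent
{\em Tools from graph minor theory.}
A \emph{model} of a graph $X$ in $G$ assigns disjoint nonempty connected
\emph{branch sets} to the vertices of $X$, such that the branch sets of
adjacent vertices are joined by an edge. A \emph{bramble} is a family of
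nonempty connected vertex sets any two of which \emph{touch}, that is,
intersect or are joined by an edge. Its \emph{order} is the least size of a set
meeting all members. A \emph{separation} of $G$ is a pair $(A,A')$ of
edge-disjoint subgraphs with union $G$; its \emph{order} is
$|V(A)\cap V(A')|$. A \emph{tangle of order $\tau$} is a set $\XT$ of
separations of order less than $\tau$ that contains one of $(A,A')$, $(A',A)$
for each such separation, in which no three first sides have union $G$ and no
first side contains all vertices. We use the following results.

\begin{itemize}
\item[(T1)] A graph has treewidth at least $\theta$ if and only if it has a
  bramble of order greater than $\theta$ \cite{seymour-thomas}.
\item[(T2)] If $\tw(\Gamma)>15a$, then there is a set $U_0\subseteq V(\Gamma)$
  such that, whenever $|Y|\le a$, the graph $\Gamma[U_0\setminus Y]$ has a
  component with more than $\frac23|U_0|$ vertices \cite{dvorak-norin}.
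\item[(T3)] For each $g$ and all sufficiently large $\tau$, a graph with a
  tangle $\XT$ of order $\tau$ has a model of the $g\times g$ grid such that no
  $(A,A')\in\XT$ of order less than $g$ has all branch sets of a row inside
  $V(A)$ (Robertson and Seymour; see \cite[1.1]{msw}).
\item[(T4)] For each planar graph $H$ and each $t$, every graph of sufficiently
  large treewidth has $H$ as an induced minor or the complete graph $K^t$ as a
  minor \cite{hof}.
\item[(T5)] Let $B_1,\dots,B_t$ be a model of $K^t$ and let $L$ be a set of at
  most $t/2$ vertices. Suppose that no separation $(A,A')$ of order less than
  $|L|$ has $L\subseteq V(A)$ and $B_i\cap V(A)=\emptyset$ for some $i$. Then
  there is a model of $K^{|L|}$ with one vertex of $L$ in each branch set
  (\cite{gm13}; see \cite[Lemma 12]{dujmovic}).
\item[(T6)] There is a constant $\gamma$ such that, for all $k\ge2$, every
  graph of treewidth at least $k^\gamma$ has the $k\times k$ grid as a minor
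  \cite{chekuri}.
\item[(T7)] For each planar graph $H$ and each $t$ there is a constant $f$ such
  that every graph $G$ with no induced minor $H$ and no subgraph $K_{t,t}$
  satisfies $\tw(G)\le\Delta(G)^f$ \cite[Theorem 2]{bhkm}.
\end{itemize}

\section{Treewidth versus Degree}

This section proves two width bounds. The first gives the polynomial-time
algorithm. The second gives the upper bound in the intermediate case.

\subsection{The Case of an Excluded Planar Graph and an Excluded Eared Clique}

\begin{theorem}\label{thm:linear}
For every planar graph $H$ and every $m\ge1$ there is a constant $\lambda$ such
that every graph $G$ with neither $H$ nor $M_m$ as an induced minor satisfies
$\tw(G^2)\le\lambda\,(\Delta(G)+1)$.
\end{theorem}

The proof follows a series of lemmas. Assuming that $\tw(G^2)$ is too large, we
construct a probability measure on the vertices. We then find a clique model,
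and paths to it, that dominate only a set of small measure. Most vertices can
serve as ears, and the small neighborhoods let us choose $m$ ears that do not
interfere with each other.

\medskip
\noindent
{\em The setting.}
Put $r\df2m$, $c\df2r$, and $t\df c^2+c+1$. Choose $g>c$ so that treewidth at
least $g$ suffices in (T4) for $H$ and $t$. Choose $\tau>c$ as in (T3) for $g$,
and put $s\df3\tau$. Choose $\eta>0$ so that $1/\eta$ is an integer and
\begin{equation}\label{eq:eta}
1/\eta\ \ge\ \max\{100\,s\,4^s,\ 36\,mrct\}.
\end{equation}
Finally, put $\kappa\df2s/\eta$ and $\lambda\df15\kappa/\eta$. All these numbers
depend only on $H$ and $m$.

Let $G=(V,E)$ have no induced minor $H$. Put $d\df\Delta(G)+1$ and
$k\df\kappa d$, and suppose that
\[\theta\df\tw(G^2)>\lambda d=15k/\eta.\]
We shall find $M_m$ as an induced minor of $G$. Let $U^*\subseteq V$ be
inclusion-minimal with $\tw(G^2[U^*])\ge\theta$, and put $\Gamma\df G^2[U^*]$.
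Fix a bramble $\XB$ of order greater than $\theta$ in $\Gamma$. Neighborhoods
and connectivity refer to $G$ unless another graph is named.

\medskip
\noindent
{\em A measure on the vertices.}

\begin{lemma}\label{lem:giant}
There is a nonempty set $U\subseteq U^*$ such that, whenever $|Y|\le k$, the
graph $G^2[U\setminus Y]$ has a component with at least $(1-\eta)|U|$ vertices.
\end{lemma}

\begin{proof}
Take $U_0$ from (T2) with $a=k/\eta$, and put $Y_0\df\emptyset$. Suppose that
$i<1/\eta$ and that $U_i$ violates the assertion for a set $Y$. Put
$Y_{i+1}\df Y_i\cup Y$, so that $|Y_{i+1}|\le(i+1)k\le a$. Let $U_{i+1}$ be the
component of $\Gamma[U_0\setminus Y_{i+1}]$ with more than $\frac23|U_0|$
vertices. It meets $U_i$, which is a union of components of
$\Gamma[U_0\setminus Y_i]$. Hence it lies in $U_i\setminus Y$, and
$|U_{i+1}|<(1-\eta)|U_i|$. This cannot happen $1/\eta$ times, because
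$(1-\eta)^{1/\eta}<\frac23$.
\end{proof}

Define the \emph{measure} of $X\subseteq V$ by $\mu(X)\df|X\cap U|/|U|$.
Choosing $Y$ inside $U$ shows that $k\le\eta|U|$. In particular,
$\mu(N[v])\le\eta$ for every vertex $v$.

Let $C\subseteq V$ with $|C|\le\kappa$. Then $|N[C]|\le k$. Two vertices outside
$N[C]$ that are adjacent in $G^2$ lie in the same component of $G-C$. So $G-C$
has a unique component of measure at least $1-\eta$. We denote it by
$\beta(C)$.

\begin{lemma}\label{lem:light}
Let $X,X'\subseteq V$ and $j\le s$. If $G$ has $j$ disjoint $X$--$X'$ paths,
then it has $j$ such paths whose union $R$ satisfies $\mu(N[R])\le5j\eta$.
\end{lemma}

\begin{proof}
First consider sets $A,A'\subseteq U$ of measure greater than $\eta$. The
component in Lemma~\ref{lem:giant} always meets both. By Menger's theorem,
$G^2[U]$ has $k$ disjoint $A$--$A'$ paths. Insert a common neighbor wherever
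consecutive vertices are not adjacent in $G$, and shorten the resulting walks
to paths. This gives $k$ paths of $G$ whose sizes sum to at most $2|U|$. A
vertex $h$ lies on one of them only if $N[h]$ meets the corresponding original
path, so $h$ lies on at most $d$ of them.

Send $s/k$ units of flow along each path. The flow has value $s$, and each
vertex carries at most $s/\kappa\le1$. With unit vertex costs, its cost is at
most $2s|U|/k$. By the integrality of minimum-cost flows, $G$ has $s$ disjoint
$A$--$A'$ paths with at most $2s|U|/k$ vertices altogether. Their closed
neighborhood has measure at most $2sd/k=\eta$.

Now let $P$ be one of the $j$ given paths. If $\mu(N[P])\le\eta$, put
$R_P\df P$. Otherwise let $P_1$ be the shortest initial segment, and $P_2$ the
shortest final segment, whose closed neighborhood has measure greater than
$\eta$. Both measures are at most $2\eta$. Let $R_P$ consist of $P_1$, $P_2$,
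and $s$ disjoint paths as above between $N[P_1]\cap U$ and $N[P_2]\cap U$. In
both cases $\mu(N[R_P])\le5\eta$.

A set $C$ of fewer than $j$ vertices misses some given path $P$. If $s$ paths
were added for $P$, then $C$ also misses one of them. So the ends of $P$ are
connected in $G[R_P\setminus C]$. Menger's theorem, applied in the subgraph
induced by all the sets $R_P$, gives the required paths.
\end{proof}

\noindent
{\em A clique model with a small neighborhood.}

\begin{lemma}\label{lem:model}
There is a model $B_1,\dots,B_t$ of $K^t$ in $G$, with union $R_0$, such that
$\mu(N[R_0])\le\frac1{20}$ and such that $\beta(C)$ contains some $B_i$
whenever $|C|\le c$.
\end{lemma}

\begin{proof}
Let $D$ be a smallest set with $\mu(D)>\frac12$ and $|N(D)|\le s$, and put
$W\df N(D)$. Then $D\supseteq\beta(W)$, so $\mu(D)\ge1-\eta$. No set
$D'\subseteq D$ of measure at least $1-2\eta$ has $|N(D')|<s$, since deleting a
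vertex from $D'$ would contradict the choice of $D$. Taking $D'=D$ gives
$|W|=s$. For $|C|\le s$, take $D'=D\cap\beta(C)$. As
$N(D')\subseteq(W\cap\beta(C))\cup C$, we get
\begin{equation}\label{eq:W}
|W\setminus\beta(C)|\le|C|.
\end{equation}
By \eqref{eq:W} and Menger's theorem, any two $\tau$-element subsets of $W$ are
joined by $\tau$ disjoint paths. Choose these paths by Lemma~\ref{lem:light},
for all pairs of subsets, and let $R$ be their union. Then $W\subseteq R$ and
$\mu(N[R])\le4^s\cdot5s\eta\le\frac1{20}$.

Let $\XT$ consist of the separations $(A,A')$ of $G[R]$ of order less than
$\tau$ with $|V(A)\cap W|<\tau$. Because of the chosen paths, no separation of
order less than $\tau$ has $\tau$ vertices of $W$ on each side. Since
$|W|=3\tau$, it follows that $\XT$ is a tangle. Take a model of the $g\times g$
grid in $G[R]$ as in (T3). Contracting its branch sets and deleting all other
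vertices gives an induced minor of $G$ of treewidth at least $g$. By (T4), this
graph has a $K^t$ minor. So there is a model $B_1,\dots,B_t$ in $G[R]$ in which
each $B_i$ is a union of branch sets of the grid.

Let $|C|\le c$. Call a row or column \emph{clean} if its branch sets avoid $C$.
As $g>c$, there are clean rows and clean columns, and they all lie in one
component $J$ of $G[R\setminus C]$. At most $c^2$ positions of the grid lie in
no clean row or column, and at most $c$ of the sets $B_i$ meet $C$. Hence $J$
contains some $B_i$. A separation with vertex sets $J\cup(C\cap R)$ and
$R\setminus J$ has order at most $c$ and has a row in its first side. It is
therefore not in $\XT$, which means that $J\cup C$ contains at least $\tau>c$
vertices of $W$. By \eqref{eq:W}, one of them lies in $\beta(C)$. Thus
$J\subseteq\beta(C)$.
\end{proof}

\noindent
{\em Parts attached at a single vertex.}
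An ear needs two disjoint paths to the clique model. We must therefore show
that little of the measure lies behind cut vertices, even after a few vertices
are deleted. This is where the minimality of $U^*$ is used.

\begin{lemma}\label{lem:minimal}
Let $I,T\subseteq U^*$ be disjoint. Suppose that all $\Gamma$-neighbors of
vertices of $I$ lie in $I\cup T$, and that $I$ contains no member of $\XB$.
\begin{enumerate}
\item If $T$ is a clique of $\Gamma$, then $I=\emptyset$.
\item Every clique $Q\subseteq I\cup T$ of $\Gamma$ satisfies $|Q|\le|T|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Obtain $\Gamma'$ from $\Gamma-I$ by making $T$ a clique. Every member of $\XB$
that meets $I$ also meets $T$. Hence the sets $X\setminus I$ with $X\in\XB$ form
a bramble in $\Gamma'$. A set meeting all of them meets all members of $\XB$,
so $\tw(\Gamma')\ge\theta$. The first statement now follows from the minimality
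of $U^*$.

For the second statement, take a counterexample with $|T|$ minimum. Suppose
that a set $T'\subseteq I\cup T$ with $|T'|<|T|$ meets all $Q$--$T$ paths in
$\Gamma[I\cup T]$. Let $I'$ be the union of the components of
$\Gamma[I\cup T]-T'$ that meet $Q$. Then $I'\subseteq I$, and $I',T',Q$ is a
smaller counterexample. So $\Gamma[I\cup T]$ has $|T|$ disjoint $Q$--$T$ paths,
each with exactly one vertex in $Q$. They cover $T$ and miss some $u\in Q$.
Contracting each path onto its end in $T$ shows that $\Gamma'$ is a minor of
$\Gamma-u$. This contradicts the minimality of $U^*$.
\end{proof}

\begin{lemma}\label{lem:pendant}
Let $|C|\le c$. The vertices $v$ such that $v\notin\beta(C+x)$ for some
$x\ne v$ form a set of measure at most $\eta$.
\end{lemma}

\begin{proof}
Call a nonempty connected set $D\subseteq V\setminus C$ \emph{pendant} if
$\mu(D)\le\frac12$ and $|N(D)\setminus C|\le1$. Such a set is a component of
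$G-N(D)$ other than $\beta(N(D))$, so in fact $\mu(D)\le\eta$. Each vertex in
the statement lies in $C$ or in a pendant set.

Distinct maximal pendant sets $D,D'$ do not touch. Otherwise each would have a
neighbor in the other. Then $N(D\cup D')\subseteq C$, and $D\cup D'$ would be
pendant. Let $e(D)$ be the number of edges between $D$ and $C$. Summed over the
maximal pendant sets, these numbers give at most $cd$.

Consider a maximal pendant set $D$ that has a neighbor $x_D\notin C$, and put
$I_D\df(D\cap U^*)\setminus N(C)$. Every $u\in I_D$ satisfies
$N[u]\subseteq D+x_D$. Call $D$ \emph{special} if $I_D$ contains a member of
$\XB$, and \emph{ordinary} if not. If $D\ne D'$ are special, then $I_D$ and
$I_{D'}$ touch in $\Gamma$. So $D+x_D$ meets $D'+x_{D'}$, which forces
$x_D=x_{D'}$. Let $Y_0$ be the closed neighborhood of this common vertex of the
special sets, or the empty set if there is no special set.

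Let $D$ be ordinary. Apply Lemma~\ref{lem:minimal} to $I=I_D$, to the clique
$Q=U^*\cap N[x_D]$, and to
\[T=U^*\cap\bigl((N[x_D]\setminus D)\cup(D\cap N(C))\cup(C\cap N(D))\bigr).\]
Its hypothesis holds because all $\Gamma$-neighbors of vertices of $I_D$ lie in
$N[D+x_D]$. Since $|T|\le|Q\setminus D|+2e(D)$, we obtain
\[|U^*\cap D\cap N(x_D)|\le2e(D).\]
If $e(D)=0$, then $T\subseteq Q$ is a clique, and so $D\cap U^*=I_D=\emptyset$.

Let $Y$ consist of $N[C]$, of $Y_0$, and of the sets
$(U^*\cap D\cap N(x_D))+x_D$ for all ordinary $D$ with $e(D)\ge1$. Then
$|Y|\le cd+d+3cd\le k$. Let $D$ be any maximal pendant set, and suppose that
$u\in(D\cap U^*)\setminus Y$. By construction, $N[u]\subseteq D$ and
$N(D)\subseteq Y$. So all $\Gamma$-neighbors of $u$ lie in $D\cup Y$. Hence a
component of $G^2[U\setminus Y]$ that meets $D$ lies inside $D$. The component
given by Lemma~\ref{lem:giant} therefore avoids $C$ and all pendant sets.
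\end{proof}

\noindent
{\em Linking vertices to the clique model.}
Fix $B_1,\dots,B_t$ and $R_0$ as in Lemma~\ref{lem:model}. Let
$R_0\subseteq V'\subseteq V$ and $L\subseteq V'$. A \emph{region for $L$ in
$V'$} is a set $D\subseteq V'\setminus L$, not necessarily connected, that
contains some $B_i$. Its \emph{order} is $|N(D)\cap V'|$. Let $\rk(L,V')$ be the
least order of such a region, or $\infty$ if there is none. We call $L$
\emph{free in $V'$} if $\rk(L,V')\ge|L|$. We record five properties.

\begin{itemize}
\item[(R1)] The rank does not decrease when $L$ or $V'$ grows. For the latter,
  intersect a region with the smaller set.
\item[(R2)] A region of order $q$ contains all but at most $q$ of the sets
  $B_i$, as each $B_i$ lies in it or meets its neighborhood. Since $t>2c$, the
  intersection of two regions of order at most $c$ is a region. The order
  equals $|N[D]\cap V'|-|D|$ and is thus submodular: the orders of $D\cap D'$
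  and $D\cup D'$ sum to at most those of $D$ and $D'$.
\item[(R3)] Let $L$ be free in $V'$ with $|L|\le c$. Then $V'\setminus L$ is a
  region of order $|L|$. By (R2), the regions for $L$ of this order are closed
  under intersection. We denote the least one by $D(L,V')$.
\item[(R4)] If $L$ is free in $V'$ with $|L|\le c$, then so is every
  $L'\subseteq L$. Indeed, if $D$ were a region for $L'$ of order less than
  $|L'|$, then by (R2) the set $D\setminus L$ would be a region for $L$, and
  its order would be less than $|L|$.
\item[(R5)] A region $D$ in $V$ of order at most $c$ contains $\beta(N(D))$,
  and so $\mu(D)\ge1-\eta$. Indeed, both sets contain a branch set of the
  clique model, and any two branch sets touch.
\end{itemize}

\begin{lemma}\label{lem:extend}
Let $L$ be free in $V'$ with $|L|\le c$, and let $X\subseteq V$. If
$\rk(L\cup X,V'\cup X)>|L|$, then there is an $a\in X\setminus L$ such that
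$L+a$ is free in $V'+a$.
\end{lemma}

\begin{proof}
Put $D\df D(L,V')$. Some $a\in X$ either lies in $D$, or lies outside $V'$ and
has a neighbor in $D$. Otherwise $D$ would be a region of order $|L|$ for
$L\cup X$ in $V'\cup X$. In both cases $a\notin L$.

Suppose that $D'$ is a region of order at most $|L|$ for $L+a$ in $V'+a$. It is
also a region for $L$ in $V'$, where its order must be exactly $|L|$. So
$D\subseteq D'$, and hence $a\notin D$. Thus $a$ is a neighbor of $D'$ outside
$V'$. The order of $D'$ in $V'+a$ is then $|L|+1$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:twolegs}
Let $L$ be free in $V$ with $|L|\le c-2$. The vertices $v$ with
$\rk(L\cup N(v),V)\le|L|+1$ form a set of measure at most $c\eta$.
\end{lemma}

\begin{proof}
Put $q\df|L|$, $D_0\df D(L,V)$, and $C\df N(D_0)$. Then $|C|=q$, and every
region for $L$ properly contained in $D_0$ has order at least $q+1$. By (R5),
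the vertices outside $D_0$ have measure at most $\eta$.

Let $v\in D_0$, and let $D$ be a region of order at most $q+1$ for $L\cup N(v)$.
As $v$ has no neighbor in $D$, removing $v$ from $D$ does not increase the
order, and by (R2) the result is still a region. Intersecting with $D_0$ does
not increase the order either, by (R2) and the freeness of $L$. So we may
assume that $D\subseteq D_0\setminus N[v]$. Its order is then exactly $q+1$.

First suppose that $C\subseteq N(D)$. Then $N(D)=C+x$ with $x\ne v$, and
$v\notin\beta(C+x)$ by (R5). By Lemma~\ref{lem:pendant}, the vertices $v$ of
this kind have measure at most $\eta$.

Otherwise some $y\in C$ has no neighbor in $D$. Fix $y$, and consider all
regions for $L$ of order at most $q+1$ that lie in $D_0\setminus N(y)$. The
union of two of them is a proper subset of $D_0$, so it has order at least
$q+1$. By (R2), this family is closed under intersection. Its least member has
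measure at least $1-\eta$ and contains none of the vertices $v$ associated with
$y$. Summing over $y\in C$ and adding the earlier cases gives measure at most
$(q+2)\eta\le c\eta$.
\end{proof}

\noindent
{\em Choosing the ears.}
A \emph{bundle} is a triple $(Z,F,R)$ of vertex sets with the following
properties:
\begin{itemize}
\item $Z\subseteq U\setminus N[R_0]$ and $|Z|=r$;
\item $F$ is a union of $r$ disjoint pairs $F_v\subseteq N(v)$, one for each
  $v\in Z$;
\item $Z\cup F\subseteq R$, the set $F$ is free in $R_0\cup R$, and
  $\mu(N[R])\le6ct\eta$.
\end{itemize}

\begin{lemma}\label{lem:bundles}
There are bundles $(Z_i,F_i,R_i)$, $1\le i\le m$, such that
$Z_i\cap N[R_j]=\emptyset$ for all $j\in\{0,\dots,m\}$ with $j\ne i$.
\end{lemma}

\begin{proof}
We first construct bundles with disjoint sets $Z$ until these sets cover half
of $U$. To construct the next one, start with $Z=F=\emptyset$ and repeat the
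following step $r$ times. Choose a vertex $v\in U\setminus N[R_0]$, not chosen
before, with $\rk(F\cup N(v),V)\ge|F|+2$. It exists by
Lemma~\ref{lem:twolegs}, since the excluded vertices have measure at most
$\frac1{20}+\frac12+r\eta+c\eta<1$. Add $v$ to $Z$. Two applications of
Lemma~\ref{lem:extend}, with $V'=V$ and $X=N(v)$, add a pair $F_v$ to $F$ and
keep $F$ free in $V$. In the end $|F|=c$.

Let $B_i$ be disjoint from $F$. We claim that $G$ has $c$ disjoint
$F$--$N(B_i)$ paths. Otherwise some set $C$ with $|C|<c$ meets all such paths.
The component of $G-(C\setminus B_i)$ containing $B_i$ then avoids $F$, because
a path from $F$ reaches $N(B_i)$ before it reaches $B_i$. This component is a
region for $F$ of order less than $c$, a contradiction.

Choose these paths by Lemma~\ref{lem:light}, for each $B_i$ disjoint from $F$.
Let $R$ consist of $Z$ and all the paths. Then $F\subseteq R$, since $t>c$, and
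$\mu(N[R])\le r\eta+5ct\eta\le6ct\eta$. Let $D\supseteq B_i$ be a region for $F$
in $R_0\cup R$. Each of the $c$ paths chosen for $B_i$ starts outside $D$ and
ends in $N[D]$, so it meets $N(D)$. Thus $F$ is free in $R_0\cup R$, and
$(Z,F,R)$ is a bundle.

We obtain at least $|U|/(2r)$ bundles. Draw an arc from $(Z,F,R)$ to another
bundle $(Z',F',R')$ if $N[R]$ meets $Z'$. The sets $Z'$ are disjoint subsets of
$U$, so all out-degrees are at most $\delta\df6ct\eta|U|$. Note that
$\delta\ge1$. The underlying graph has average degree at most $2\delta$. It
therefore has an independent set of size at least
\[\frac{|U|}{2r(2\delta+1)}\ \ge\ \frac1{36\,rct\,\eta}\ \ge\ m,\]
where the last inequality is \eqref{eq:eta}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Take the bundles of Lemma~\ref{lem:bundles}. For $i=0,\dots,m$ we construct a
set $V_i$ with $R_0\subseteq V_i\subseteq R_0\cup\dots\cup R_i$, vertices
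$v_j\in Z_j$ for $1\le j\le i$, and a set $L_i=\{a_1,b_1,\dots,a_i,b_i\}$ of
$2i$ vertices, such that
\begin{equation}\label{eq:invariant}
L_i\text{ is free in }V_i,\qquad
N[v_j]\cap V_i=\{a_j,b_j\}\quad\text{for }1\le j\le i.
\end{equation}
Start with $V_0\df R_0$ and $L_0\df\emptyset$.

Let $i<m$ and put $V'\df V_i\cup R_{i+1}$. By (R1), both $L_i$ and $F_{i+1}$ are
free in $V'$. Repeated use of Lemma~\ref{lem:extend} with $X=F_{i+1}$ extends
$L_i$ to a free subset of $L_i\cup F_{i+1}$ of size $2r$. This subset omits at
most $2i<r$ elements of $F_{i+1}$. So it contains the pair $F_v$ for some
$v\in Z_{i+1}$. Since $N[v]\cap V_i=\emptyset$, this pair is disjoint from
$L_i$. Put $X\df N(v)\cap V'$. By (R4) and (R1),
\[\rk(L_i\cup X,V')\ge2i+2.\]
Put $V''\df V'\setminus N[v]$. It contains $V_i$, so $L_i$ is free in $V''$. A
region for $L_i\cup X$ in $V''\cup X=V'-v$ contains no neighbor of $v$, so it
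has the same order in $V'$. Hence $\rk(L_i\cup X,V''\cup X)\ge2i+2$. Two
applications of Lemma~\ref{lem:extend} give distinct $a_{i+1},b_{i+1}\in X$
such that $L_{i+1}$ is free in $V_{i+1}\df V''+a_{i+1}+b_{i+1}$. Put
$v_{i+1}\df v$. The second condition in \eqref{eq:invariant} holds for $j=i+1$
by construction. It persists for $j\le i$ because $N[v_j]$ avoids $R_{i+1}$.

Finally, $L_m$ is free in $V_m$ and $t\ge4m$. So (T5) applies in $G[V_m]$ and
gives a model of $K^{2m}$ with one vertex of $L_m$ in each branch set. By
\eqref{eq:invariant}, the vertex $v_j$ lies outside this model and is adjacent
exactly to the branch sets of $a_j$ and $b_j$. The vertices $v_1,\dots,v_m$ are
distinct and pairwise non-adjacent, because $Z_j\subseteq R_j$. Contract the
branch sets and delete all remaining vertices except $v_1,\dots,v_m$. The
result is $M_m$.
\end{proof}

Neither exclusion can be dropped.

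\begin{corollary}\label{cor:char}
Let $\XG$ be closed under induced minors. Then $\tw(G^2)=O(\Delta(G))$ on $\XG$
if and only if $\XG$ omits some planar graph and some eared clique.
\end{corollary}

\begin{proof}
One direction is Theorem~\ref{thm:linear}. For the other, grids have degree at
most four and unbounded treewidth. If $\XG$ contains all eared cliques, then by
Proposition~\ref{prop:eared} it contains $K^q$ with one ear on every pair of
vertices. This graph has maximum degree $2(q-1)$. Its square contains the line
graph of $K^q$, which has treewidth $\Omega(q^2)$ \cite{harvey}.
\end{proof}

\subsection{The Case of an Excluded Planar Graph Alone}

The next bound is much weaker than what is conjectured in \cite{bhkm}, but it
suffices for networks of logarithmic degree.

\begin{proposition}\label{prop:subpoly}
For every planar graph $H$ and every $\varepsilon>0$ there is a constant $b$
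such that every $n$-vertex graph $G$ without $H$ as an induced minor satisfies
$\tw(G)\le(\Delta(G)+2)^b\,n^\varepsilon$.
\end{proposition}

\begin{proof}
Put $\Delta\df\Delta(G)$, $\delta\df\varepsilon/\gamma$, and
$q\df\lceil8/\delta\rceil$. Suppose that $G$ has a model of the $k\times k$ grid
with $k\ge n^\delta$. By (T6), it suffices to bound $k$ by a polynomial in
$\Delta$ that depends only on $H$ and $\varepsilon$. Since $n\le k^{1/\delta}$,
we may assume that $\log_2n\le k$ and $7(\Delta+1)\le k^{1/4}$.

Choose a vertex $z_i$ in the branch set at position $(i,i)$. Consider families
of $z_i$--$z_j$ paths $P_{ij}$ in $G$, one for each pair $i<j$. Let $\ell(v)$ be
the number of paths containing $v$, and choose a family that minimizes
$\sum_v2^{\ell(v)}$. Routing $P_{ij}$ through row $i$ and column $j$ would give
$\ell\le2k$. So the chosen family satisfies $\ell\le2k+\log_2n\le3k$. By
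minimality, its paths are induced. They also have the following property.
\begin{itemize}
\item[$(*)$] On each path $P_{ij}$, a vertex $v$ has at most four neighbors $u$
  with $\ell(u)\ge\ell(v)$.
\end{itemize}
This is clear if $v$ lies on the path. Otherwise, five such neighbors would let
us reroute the path through $v$ between the first and the last of them. This
adds $2^{\ell(v)}$ to the sum and removes at least $3\cdot2^{\ell(v)-1}$, a
contradiction.

Put $P_{ji}\df P_{ij}$ and $P_{ii}\df\{z_i\}$. Each vertex lies on $P_{ij}$ for
at most $7k$ ordered pairs $(i,j)$. Let $g\df\lfloor k^{1/4}\rfloor$. Give each
vertex $x$ of the $g\times g$ grid an independent uniform label
$\varphi(x)\in\{1,\dots,k\}$, and assign the path $P_{\varphi(x)\varphi(y)}$ to
the edge $\{x,y\}$. The edges of the grid split into four matchings, and within
a matching the assigned paths are independent. For a vertex $v$ of $G$ and a
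fixed matching, the probability that at least $q$ of its paths meet $N[v]$ is
at most
\[\bigl(7(\Delta+1)g^2/k\bigr)^q\le k^{-q/4}\le n^{-2}.\]
As $n>4$, there are labels for which every set $N[v]$ meets the paths of fewer
than $4q$ edges. Let $G'$ be the subgraph of $G$ induced by the union of the
assigned paths.

By $(*)$, in each subgraph of $G'$ a vertex with least $\ell$ has degree at
most $16q$. So $G'$ has no subgraph $K_{16q+1,16q+1}$. By (T7),
$\tw(G')\le\Delta^f$, where $f$ depends only on $H$ and $q$. On the other hand,
for $1\le i\le g$, take the union of the paths assigned to row $i$ and column
$i$. These $g$ connected sets intersect pairwise, and each vertex lies in fewer
than $4q$ of them. By (T1), $\tw(G')\ge g/(4q)-1$. Thus
$g\le4q(\Delta^f+1)$, which bounds $k$ as required.
\end{proof}

\section{Islands of Tractability on Induced-Minor Classes}

For a function class $\F$ and a graph class $\XG$, we consider the following
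problem.

\bigskip
\noindent
\begin{tabular}{p{.14\linewidth}p{.78\linewidth}}
\textsl{Problem:} & $\textsc{FixedPoints}(\F,\XG)$\\
\textsl{Input:} & A system $S$ with network in $\XG$ and all local transition
  functions in $\F$\\
\textsl{Question:} & Is some configuration a fixed point of $S$?
\end{tabular}

\bigskip
\noindent
The subscripts T, F, and C indicate lookup tables, formulas, and circuits, the
latter two over a basis of $\F$ as in \cite{kosub}. Membership of the network
in $\XG$ is a promise, which our algorithms do not test. ETH states that, for
some $\varepsilon>0$, \textsc{3SAT} with $n$ variables cannot be solved in time
$O(2^{\varepsilon n})$. It implies that \textsc{3SAT} with $p$ clauses cannot be
solved in time $2^{o(p)}$ \cite{ipz}.

\subsection{Systems Given by Lookup Tables}

\begin{theorem}\label{thm:trichotomy}
Let $\F$ be a Post class and let $\XG$ be a class of graphs closed under
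induced minors.
\begin{enumerate}
\item If $\F\supseteq\BFD$ and $\XG$ contains all planar graphs, then
  $\FPT(\F,\XG)$ is $\NP$-complete.
\item If $\F\supseteq\BFD$ and $\XG$ contains all eared cliques but not all
  planar graphs, then $\FPT(\F,\XG)$ is solvable in time $2^{|S|^{o(1)}}$.
  Assuming ETH, it is not solvable in time $|S|^{o(\log|S|)}$ and it is not
  $\NP$-hard.
\item In every other case, $\FPT(\F,\XG)$ is solvable in polynomial time.
\end{enumerate}
\end{theorem}

We give the algorithms and the lower bound first and combine them afterwards.

\medskip
\noindent
{\em Upper bounds.}

\begin{theorem}\label{thm:upper}
Let $\XG$ be closed under induced minors and omit some planar graph. Then
$\FPT(\BF,\XG)$ is solvable in time $2^{|S|^{o(1)}}$. If $\XG$ also omits some
eared clique, then it is solvable in polynomial time.
\end{theorem}

\begin{proof}
Use the algorithm of Proposition~\ref{prop:dp}. By \eqref{eq:size}, we have
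$\Delta(G)+1\le\log_2|S|$. Propositions~\ref{prop:dp} and~\ref{prop:subpoly}
give $\tw(G^2)=O(|S|^{2\varepsilon})$ for every fixed $\varepsilon>0$. If an
eared clique is omitted as well, Theorem~\ref{thm:linear} gives
$\tw(G^2)=O(\log|S|)$.
\end{proof}

\noindent
{\em The lower bound.}

\begin{theorem}\label{thm:lower}
Let $\XG$ be closed under induced minors and contain all eared cliques.
Assuming ETH, $\FPT(\BFD,\XG)$ is not solvable in time $|S|^{o(\log|S|)}$.
\end{theorem}

\begin{proof}
Take a 3CNF with $p$ clauses. We first rewrite it so that every bit is read
exactly twice. For a variable with $q$ occurrences, introduce bits
$y_1,\dots,y_q$ and $z_1,\dots,z_{q-1}$. Replace its $i$-th occurrence by $y_i$.
For each $i$, add the constraint that those of $y_i,z_{i-1},z_i$ that exist are
equal. Together with the clauses, this gives at most $4p$ constraints. Each has
at most three bits, and each bit occurs in exactly two constraints. The
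constraints are satisfiable if and only if the formula is.

Put $k\df\lceil2\sqrt p\,\rceil$, and split the constraints into groups
$1,\dots,k$ of at most $k$ constraints each. The network consists of a clique
$\{0,1,\dots,k\}$ and one ear $e$ for each bit that occurs in two different
groups $i$ and $j$. The ear $e$ is adjacent exactly to $i$ and $j$. By
Proposition~\ref{prop:eared}, the network lies in $\XG$. Its maximum degree is
at most $4k$.

Vertex $0$ and all ears keep their states. A vertex $i\ge1$ reads
$x_e\oplus x_0$ as the value of the bit belonging to an adjacent ear $e$, and
\[f_i(x)\df\begin{cases}
x_i&\text{if these values extend to a solution of group $i$,}\\
1-x_i&\text{otherwise.}
\end{cases}\]
Complementing all arguments leaves each $x_e\oplus x_0$ unchanged. So all these
functions are self-dual. A configuration is a fixed point if and only if the
values of the shared bits extend to a solution of each group. Every other bit
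belongs to a single group, so the extensions are compatible. Hence the system
$S$ has a fixed point if and only if the formula is satisfiable.

Each group has at most $3k$ bits, so the tables can be computed in time
$2^{O(k)}$. In particular, $|S|=2^{O(\sqrt p)}$. An algorithm with running time
$|S|^{o(\log|S|)}$ would solve \textsc{3SAT} in time $2^{o(p)}$.
\end{proof}

\noindent
{\em Assembling the classification.}

\begin{proof}[Proof of Theorem~\ref{thm:trichotomy}]
Kosub \cite{kosub} proves that the problem is $\NP$-complete for $\BFD$ on
planar graphs, and that it is polynomial on all graphs if
$\F\not\supseteq\BFD$. This gives the first statement. Together with
Theorem~\ref{thm:upper}, it gives the third. The time bounds in the second
statement are Theorems~\ref{thm:upper} and~\ref{thm:lower}. If the problem were
$\NP$-hard in that case, the upper bound would solve \textsc{3SAT} in time
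$2^{n^{o(1)}}$, contrary to ETH.
\end{proof}

\begin{corollary}\label{cor:chordal}
Let $\F\supseteq\BFD$ be a Post class. Let $\XG$ be closed under induced minors,
contain all eared cliques, and satisfy $\tw(G)=O(\Delta(G))$. Then
$\FPT(\F,\XG)$ is solvable in time $|S|^{O(\log|S|)}$ and, assuming ETH, not in
time $|S|^{o(\log|S|)}$. This applies to chordal graphs and to split graphs.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:dp} and \eqref{eq:size} give $\tw(G^2)=O(\log^2|S|)$ and
hence the algorithm. The lower bound is Theorem~\ref{thm:lower}. The treewidth
of a chordal graph is its clique number minus one, which is at most its maximum
degree. Split graphs are chordal.
\end{proof}

For a single forbidden induced minor, Proposition~\ref{prop:eared} turns the
classification into a simple test.

\begin{corollary}
Let $\F\supseteq\BFD$ be a Post class, and let $\XG$ consist of the graphs
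without $X$ as an induced minor. If $X$ is not planar, then $\FPT(\F,\XG)$ is
$\NP$-complete. If $X$ is planar and can be partitioned into a clique and an
independent set of vertices of degree at most two, then the problem is solvable
in polynomial time. For all other $X$ it is, assuming ETH, neither solvable in
polynomial time nor $\NP$-hard.
\end{corollary}

For example, excluding a star or the path on four vertices gives a polynomial
problem. Excluding the path on five vertices, the cycle on four vertices, or
$K_{2,3}$ gives an intermediate problem under ETH.

\subsection{Systems Given by Formulas or Circuits}

With succinct representations, a large degree no longer forces a large input,
and the intermediate case disappears. This follows quickly from \cite{kosub}.

\begin{theorem}\label{thm:succinct}
Let $\F$ be a Post class and let $\XG$ be closed under induced minors. If
$\F\supseteq\BFD$ and $\XG$ has unbounded degree, then $\FPF(\F,\XG)$ and
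$\FPC(\F,\XG)$ are $\NP$-complete. Otherwise both are solvable in polynomial
time.
\end{theorem}

\begin{proof}
By \cite{kosub}, both problems are $\NP$-complete on stars if
$\F\supseteq\BFD$. They are polynomial if $\F\not\supseteq\BFD$, or if the
networks exclude a fixed star as a minor.

Suppose that $\XG$ has unbounded degree. By Ramsey's theorem, it contains all
stars or all complete graphs. A system on a star becomes a system on a complete
graph by adding fictive variables, so hardness holds in both cases. Now suppose
that all degrees in $\XG$ are less than $q$. Then no graph in $\XG$ has
$K_{1,q}$ as a minor, since contracting the central branch set would create a
vertex of degree at least $q$.
\end{proof}

\section{Conclusion}

Under ETH, closure under edge deletion is needed for Kosub's lookup-table
dichotomy. Without it, planar graphs still mark the boundary of $\NP$-hardness,
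but eared cliques form a second obstruction to polynomial time, and there is no
third. The intermediate case cannot occur for minor-closed classes, because
every graph is a minor of an eared clique. For formulas and circuits, a
dichotomy holds on all induced-minor-closed classes.

We have determined the optimal running time in the intermediate case only for
classes with $\tw(G)=O(\Delta(G))$. For the other intermediate classes, our
bounds leave a gap between $|S|^{\Omega(\log|S|)}$ and $2^{|S|^{o(1)}}$. The
linear treewidth bound asked for in \cite[Question 1]{bhkm} would close this
gap: by Corollary~\ref{cor:chordal}, every intermediate class would then have
complexity $|S|^{\Theta(\log|S|)}$ under ETH.

\end{document}
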